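\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{The Price of Unknown Dependence in Linear Regression on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked linear regression the errors are Gaussian with precision matrix $I+\beta A$, where the network $A$ is known and the strength $\beta$ is not. Daskalakis, Dikkala and Panageas showed that one sample determines the $d$ coefficients to within $O(d^{3/2}/\sqrt n)$, provided that the bound $\rho$ on the norm of the error covariance is a constant. No improvement of their theorem can go past generalized least squares with $\beta$ known. We determine how close to this oracle an estimator can get, in the worst case over all designs and all networks with $\norm{A}_F^2\ge 2d+\Omega(n)$. In mean squared error the best ratio to the oracle is $1+\Theta(\log(1+\rho^2/n))$, for $\rho$ up to exponential in $n$ and with no dependence on $d$. Thus ignorance of $\beta$ is free exactly when $\rho=o(\sqrt n)$. Above this threshold the ratio is asymptotic to $c_*\log(\rho^2/n)$, for an explicit $c_*\approx0.214$. At a prescribed confidence $1-\delta$ the ratio of errors stays bounded even for $\rho=\infty$, and its optimal value tends to exactly $2$ as $\delta\to0$. The term $2d$ cannot be lowered: at $\norm{A}_F^2=2d$ no estimator has a better worst-case ratio than ordinary least squares.
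\end{abstract}

\section{Introduction}

Consider the linear model $y=X\theta+\epsilon$, with a design $X\in\R^{n\times d}$ and centered Gaussian errors. There are two situations in which the best way to estimate $\theta$ has long been known:
\begin{itemize}
\item if the errors are independent with equal variances, \emph{ordinary least squares} (OLS) is minimax;
\item if they have a known covariance $\Sigma$, \emph{generalized least squares} (GLS) is minimax, and its covariance is $(X^\top\Sigma^{-1}X)^{-1}$.
\end{itemize}
Data collected on a network usually fall in neither case, since we see who is linked to whom but not how much the links matter. Daskalakis, Dikkala and Panageas~\cite{DDP} take $\Sigma=(D+\beta A)^{-1}$, with $D$ diagonal and known, $A$ known, and $\beta$ unknown. They point out that GLS is then unavailable. Using an overparametrized likelihood they obtain error $O(d^{3/2}/\sqrt n)$ from a single sample, with a constant that depends on the largest eigenvalue of $\Sigma$.

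When that eigenvalue is bounded, OLS already has error $O(\sqrt{d/n})$. It is often large, however: these models produce appreciable correlations only when $\beta$ is close to the edge of its range~\cite{BK}, and there OLS can be far worse than GLS. The strongest conceivable form of the linear theorem of~\cite{DDP} would say that one can do as well as GLS, on every network and design and at every $\beta$. In this paper we find how much of that statement is true.

\subsection{Measuring the Price of Unknown Dependence}

Multiplying $y$ and $X$ by $D^{1/2}$ and rescaling $\beta$ brings the model to the form
\begin{equation}\label{eq:model}
y\sim\Nor(X\theta,\Sigma_\beta),\qquad \Sigma_\beta=(I+\beta A)^{-1},\qquad \norm{A}_2\le1,\qquad \theta\in\R^d,\qquad |\beta|\le B:=1-\frac1\rho .
\end{equation}
Here $\rho\ge2$ bounds $\norm{\Sigma_\beta}_2$ and plays the role of $\rho_{\max}$ in~\cite{DDP}. By $\rho=\infty$ we mean that every $|\beta|<1$ is allowed. Fix $c\in(0,1/5]$. We call $(A,X)$ \emph{admissible} if $A$ is symmetric with zero diagonal, $\norm A_2\le1$, $X$ has full column rank $d\ge1$, and
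\[
\norm{A}_F^2\ge 2d+cn .
\]
Let $V_\beta$ be the mean squared $\ell_2$ error of GLS with $\beta$ known, and let $q_\beta(\delta)$ be the $(1-\delta)$-quantile of its $\ell_2$ error. We compare an estimator $\hat\theta$ to this oracle in two ways.
\begin{itemize}
\item The \emph{price in mean squared error}, $\Pi(n,\rho)$, is the infimum of the $\Lambda$ such that every admissible pair on $n$ nodes has an estimator with
\[
\E_{\theta,\beta}\|\hat\theta-\theta\|_2^2\le\Lambda V_\beta\quad\text{for all }\theta,\beta .
\]
\item The \emph{price at confidence $1-\delta$}, $\Pi_\delta(n,\rho)$, is defined in the same way by the requirement
\[
\Pr\nolimits_{\theta,\beta}\big[\|\hat\theta-\theta\|_2>\Lambda\, q_\beta(\delta)\big]\le\delta\quad\text{for all }\theta,\beta .
\]
\end{itemize}
Our main results are Theorems~\ref{thm:mse} and~\ref{thm:conf}, which give matching lower and upper bounds for the two prices. With $G\sim\Nor(0,1)$, set
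\begin{equation}\label{eq:cstar}
c_*=\max_{s>0}\ s^{-2}\,\E\big[G^2\ind\{|G|\le s\}\big]\approx0.214 .
\end{equation}
For $\log\rho=o(n)$ we show that
\[
\Pi(n,\rho)=1+\Theta\big(\log(1+\rho^2/n)\big),\qquad\text{and}\qquad \Pi(n,\rho)\sim c_*\log(\rho^2/n)\quad\text{if }\rho^2/n\to\infty .
\]
So the assumption that $\rho$ is constant can be relaxed to $\rho=o(\sqrt n)$ at no first-order cost, and no further. In contrast, $\Pi_\delta$ is bounded uniformly in $\rho$, and for large $\rho$ and $n$ it tends to $2$ as $\delta\to0$. Theorem~\ref{thm:ols} shows that if $\norm A_F^2=2d$ is allowed, the price in mean squared error becomes exactly $1/(1-B^2)\approx\rho/2$. All lower bounds apply to arbitrary estimators. We do not treat the logistic model of~\cite{DDP}.

\paragraph{Proof Overview:} The residuals determine $\beta$ to within $1/\sqrt n$. This determines $\Sigma_\beta$ up to a constant factor unless $1-|\beta|\ll1/\sqrt n$. In that range the variance of the average response can change by a factor $\rho/\sqrt n$ almost undetectably. Our hard instance exploits this. It reduces to two unbiased measurements of one number, one of which has an unknown variance.

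For the upper bounds we use that, near an edge of the range of $\beta$, the matrices $\Sigma_\beta$ are almost ordered. In mean squared error we run Lepski's rule on GLS estimators and average over several scales above the selected one. The averaging produces the constant $c_*$. At a prescribed confidence, a union bound over all scales would cost a factor $\sqrt{\log\log\rho}$. We avoid it by showing that whenever GLS with too small a covariance loses a factor $\mu$, some residual has its variance inflated by at least $\mu$. A determinant argument shows that these inflations accumulate. The data therefore leave only $O(\log(1/\delta))$ candidates at any fixed accuracy, whatever $n$, $d$ and $\rho$ are.

\paragraph{Other Related Work:} The follow-up work on~\cite{DDP} that we know of concerns binary responses; see e.g.~\cite{DDDK,KDDGD,MNHBM,MB}. For the linear model, the closest results are on \emph{feasible} GLS, which plugs in an estimate of the covariance. For fixed $d$ and under regularity conditions it is asymptotically efficient, with a relative excess variance of order $1/n$~\cite{MM,Rothenberg}. Finite-sample upper bounds for particular plug-in rules are obtained from the Kantorovich inequality in~\cite{TK,KK}. The corresponding bound for OLS goes back to Watson~\cite{Watson}, and Wiens~\cite{Wiens} shows that OLS is minimax among GLS estimators over certain covariance classes. To our knowledge, matching bounds over all estimators that remain valid as $\rho$ grows were not known, nor were the threshold $\sqrt n$ and the constants $c_*$ and $2$.

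Measuring adaptation by a worst-case ratio to an oracle follows Tsybakov~\cite{Tsybakov} and Armstrong, Kline and Sun~\cite{AKS}. Logarithmic prices are familiar from those works and from~\cite{Bickel,Lepski,BL}, where the unknown quantity is a bias. Here every candidate is unbiased and the unknown quantity is a variance. We borrow the selection rule of~\cite{Lepski}, the idea of trading risk between two parameter values~\cite{BL}, the intersection of confidence sets~\cite{GN,DLLO}, and estimation by pairwise tests~\cite{Birge}. That knowing $\delta$ can make better guarantees possible was shown for heavy-tailed means in~\cite{DLLO}.

\section{Preliminaries}

We write $\preceq$ for the Loewner order, and $\varphi$ and $\bar\Phi$ for the density and upper tail of $G\sim\Nor(0,1)$. The symbols $C$ and $c_1$ denote positive constants that depend only on $c$ and may change from line to line. Throughout,
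\[
K=\rho/\sqrt n .
\]
For a positive definite $\Gamma$ let $W_\Gamma=(X^\top\Gamma^{-1}X)^{-1}$, and let $\hat\theta_\Gamma=W_\Gamma X^\top\Gamma^{-1}y$ be the GLS estimator. For $\Gamma=\Sigma_b$ we write $W_b$ and $\hat\theta_b$, so that $V_b=\mathrm{tr}\,W_b$. The \emph{residual} is $r=R^\top y$, where the columns of $R$ form a basis of $\ker X^\top$. Its law does not depend on $\theta$. For $\zeta\sim\Nor(0,W)$ define $q(W,\delta)$ by $\Pr[\norm\zeta_2>q(W,\delta)]=\delta$, and define $z_\delta$ by $\Pr[|G|>z_\delta]=\delta$.

The model is unchanged when $(A,\beta)$ is replaced by $(-A,-\beta)$. Diagonalizing $A$ shows that
\begin{align}
&\Sigma_b\preceq(1+\rho|b-b'|)\,\Sigma_{b'}\quad\text{for }|b|,|b'|\le B,\label{eq:lip}\\
&b\mapsto(1+b)\Sigma_b\ \text{ is increasing on }(-1,1).\label{eq:mono}
\end{align}
Here and below, ``increasing'' is meant in the weak sense.

\subsection{Useful Facts from the Literature}

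\begin{lemma}[Properties of GLS, see~\cite{KK}]\label{lem:gls}
If $y\sim\Nor(X\theta,\Gamma)$, then $\hat\theta_\Gamma\sim\Nor(\theta,W_\Gamma)$ is independent of $r$. The difference of two linear unbiased estimators is a linear function of $r$. If $\Gamma\preceq\mu\Gamma'$, then $W_\Gamma\preceq\mu W_{\Gamma'}$.
\end{lemma}

\begin{lemma}[Anderson~\cite{Anderson}]\label{lem:anderson}
If $W\preceq W'$, every symmetric convex set has at least as much mass under $\Nor(0,W)$ as under $\Nor(0,W')$.
\end{lemma}

\begin{lemma}[Lata{\l}a and Oleszkiewicz~\cite{LO}]\label{lem:S}
If a closed symmetric convex set $S$ has mass $\Pr[|G|\le z]$ under a centered Gaussian measure, then $tS$ has mass at least $\Pr[|G|\le tz]$ for all $t\ge1$.
\end{lemma}

Since $e^{x^2/2}\bar\Phi(x)$ decreases, Lemma~\ref{lem:S} gives, for $\delta'\le\delta$,
\begin{equation}\label{eq:quant}
\frac{q(W,\delta')}{q(W,\delta)}\le\frac{z_{\delta'}}{z_\delta}\le\sqrt{1+\frac{2\log(\delta/\delta')}{z_\delta^2}} .
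\end{equation}

\begin{lemma}[Hellinger Affinity, standard]\label{lem:aff}
Let $f_0,f_1$ be centered Gaussian densities with independent coordinates and variance ratios $\nu_i$. Then
\[
\alpha:=\int\sqrt{f_0f_1}=\prod_i\cosh\big(\tfrac12\log\nu_i\big)^{-1/2}\ \ge\ \exp\Big(-\tfrac1{16}\sum_i\log^2\nu_i\Big).
\]
Both errors of the likelihood ratio test are at most $\alpha$, and $\int\min(f_0,f_1)\ge1-\sqrt{1-\alpha^2}\ge\alpha^2/2$.
\end{lemma}

Table~\ref{table} compares our assumptions with those of~\cite{DDP}. When $D=I$, their quantity $\rho_{DAX}$ is the least eigenvalue of $n^{-1}X^\top A(I-X(X^\top X)^{-1}X^\top)AX$.

\begin{table}[ht]
\centering
\caption{Conditions for the linear theorem of~\cite{DDP} and for our upper bounds.}\label{table}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Parameter}&\textbf{\cite{DDP}}&\textbf{Theorem~\ref{thm:mse}}&\textbf{Theorem~\ref{thm:conf}}\\\hline
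$\theta$&$(-\Theta,\Theta)^d$&$\R^d$&$\R^d$\\\hline
$n^{-1}X^\top X$&eigenvalues of order $1$&invertible&invertible\\\hline
$\norm A_F^2$&$\ge cn$, with $n$ large given $d$&$\ge2d+cn$&$\ge2d+cn$\\\hline
$\rho$&constant&$\le e^{c_1n}$&unrestricted\\\hline
$\rho_{DAX}$&positive constant&unrestricted&unrestricted\\\hline
\end{tabular}
\end{table}

\section{The Price in Mean Squared Error}

\subsection{Our Result}

\begin{theorem}[Price in Mean Squared Error]\label{thm:mse}
Let $n\ge50$.
\begin{enumerate}
\item[(a)] If $2\le\rho\le e^{c_1n}$, then $\ C^{-1}\log(1+\rho^2/n)\le\Pi(n,\rho)-1\le C\log(1+\rho^2/n)$.
\item[(b)] If $\rho^2/n\to\infty$ and $\log\rho=o(n)$, then $\ \Pi(n,\rho)=(c_*+o(1))\log(\rho^2/n)$.
\end{enumerate}
The upper bounds hold for each coordinate of $\theta$ separately. The lower bounds hold for an instance with $d=1$, $n^{-1}X^\top X\in[\frac12,2]$, and a nonnegative $A$ with row sums at most $1$.
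\end{theorem}

\begin{remark}[Constant $\rho$]
In the setting of~\cite{DDP} the mean squared error is $(1+O(1/n))V_\beta=O(d/n)$. The term $1/n$ cannot be improved, and for constant $\rho$ the hard instance meets all their conditions on $A$ and $X$. For growing $\rho$ it has $\rho_{DAX}\to0$, as does any nearly regular network with an intercept.
\end{remark}

\noindent\textbf{Example Instantiation.} If $A$ is the adjacency matrix of a $k$-regular graph divided by $k$, then $\norm A_F^2=n/k$. For constant $k$, the upper bounds apply to every design with up to $n/(4k)$ covariates.

\subsection{Technical Overview}

For the lower bounds we average over $\theta$, which leaves an estimator only the freedom to add a function of $r$ to GLS (Section~\ref{sec:two}). We then exhibit two values of $\beta$ that call for very different functions, although the two laws of $r$ overlap (Section~\ref{sec:hard}). For the upper bounds we first estimate $\beta$. Away from $\pm1$ we plug the estimate into GLS (Section~\ref{sec:plug}). Near $\pm1$ we use an estimator for ordered covariances (Section~\ref{sec:lepski}).

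\subsection{A Two-Point Inequality}\label{sec:two}

Fix two covariance matrices, indexed by $i\in\{0,1\}$. In this subsection, and wherever it is applied, the subscript $i$ refers to the hypothesis. Let $\hat\theta_i$ be the GLS estimator, $W_i$ its covariance, $V_i=\mathrm{tr}\,W_i$, $\zeta_i\sim\Nor(0,W_i)$, and $p_i$ the density of $r$. Write $g(r)=\hat\theta_0-\hat\theta_1$. The next lemma is the usual flat-prior reduction to equivariant estimators.

\begin{lemma}\label{lem:two}
Let $\ell_0,\ell_1\ge0$ be losses that are both bounded, or both positive multiples of $\norm\cdot_2^2$. Every estimator satisfies
\[
\sum_{i=0,1}\sup_\theta\E_{\theta,i}\,\ell_i(\hat\theta-\theta)\ \ge\ \int\inf_{a\in\R^d}\Big\{p_0(r)\,\E\ell_0(a-g(r)+\zeta_0)+p_1(r)\,\E\ell_1(a+\zeta_1)\Big\}\,dr .
\]
\end{lemma}
\begin{proof}
Let $e=\hat\theta_1-\theta$. By Lemma~\ref{lem:gls}, given $r$ it is distributed as $\zeta_0-g(r)$ under hypothesis $0$ and as $\zeta_1$ under hypothesis $1$. The pair $(\hat\theta_1,r)$ determines $y$, so the error of $\hat\theta$ has the form $e+a(\theta+e,r)$.

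Let $F(a,r)$ be the expression in braces, and let $F_k(a,r)$ be the same expression with the expectations restricted to $\norm e_\infty\le k$. Average the two risks over $\theta\in(-\Theta,\Theta)^d$. Keep only the part where $\norm e_\infty\le k$ and $\norm{\theta+e}_\infty<\Theta-k$, and change variables from $\theta$ to $\theta+e$. This bounds the left side below by
\begin{equation}\label{eq:finite}
(1-k/\Theta)^d\int\inf_aF_k(a,r)\,dr .
\end{equation}
Let $\Theta\to\infty$ and then $k\to\infty$. For each $r$ we have $\inf_aF_k\uparrow\inf_aF$. Indeed, for bounded losses $F_k\to F$ uniformly in $a$. For squared losses $F_k$ is a quadratic in $a$ whose coefficients converge to those of the strictly convex quadratic $F$. Monotone convergence finishes the proof.
\end{proof}

Let $H(x,x')=xx'/(x+x')$. This function is increasing in each argument, homogeneous of degree one, and at least $\frac12\min(x,x')$.

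\begin{corollary}\label{cor:two}
If an estimator has mean squared error at most $\Lambda V_i$ under hypothesis $i$, for both $i$ and all $\theta$, then for every $\lambda>0$
\[
(1+\lambda)(\Lambda-1)\ge\int\norm{g(r)}_2^2\ H\Big(\frac{\lambda p_0(r)}{V_0},\frac{p_1(r)}{V_1}\Big)\,dr .
\]
\end{corollary}
\begin{proof}
Take $\ell_0=\lambda\norm\cdot_2^2/V_0$ and $\ell_1=\norm\cdot_2^2/V_1$. The $\zeta_i$ contribute $\lambda+1$. For the rest, use $\min_a\{x\norm{a-g}_2^2+x'\norm a_2^2\}=H(x,x')\norm g_2^2$.
\end{proof}

\subsection{A Hard Network}\label{sec:hard}

Let $N$ be the largest even number below $n$. On the first $N$ nodes, let $A$ be the average of two matrices: the adjacency matrix of a perfect matching, and that of the complete graph divided by $N-1$. The remaining one or two nodes are isolated. The indicator of the first $N$ nodes is an eigenvector with eigenvalue $1$. Every other eigenvalue is $0$ or $\pm\frac12-\frac1{2(N-1)}$, and so lies in $[-\frac23,\frac12]$. Also $\norm A_F^2\ge N/4\ge2+n/5$ for $n\ge50$.

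Take $d=1$. The covariate is $1$ on the first $N$ nodes, $\sqrt m$ on node $n$, and $0$ on the remaining node if there is one. The pair is admissible, with $X^\top X=N+m$ and $\rho_{DAX}=Nm/(n(N+m))$. For integer $m$, node $n$ carries the same information as $m$ isolated nodes with covariate $1$. So the task is essentially to estimate a population mean when some individuals have no links.

Given $\lambda\in(0,1]$ and $\sigma_1^2\le\rho$, set
\[
m=\frac{N\sigma_1^2}{\rho},\qquad \varepsilon_1=\frac1\rho,\qquad \varepsilon_0=\frac1\rho+\frac\lambda{\sqrt n},\qquad \beta_i=-(1-\varepsilon_i),\qquad \sigma_0^2=\frac{\sigma_1^2}{1+\lambda K}.
\]

\begin{lemma}[Reduction to Two Measurements]\label{lem:hard}
Measure $\theta$ in units of $1/\sqrt m$. In suitable linear coordinates $r=(s,\xi)$ with $s\in\R$, the hypotheses $\beta_0,\beta_1$ satisfy
\[
V_i=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad g(r)=\Big(\frac1{1+\sigma_0^2}-\frac1{1+\sigma_1^2}\Big)s,\qquad p_i(r)=\varphi_i(s)f_i(\xi),
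\]
where $\varphi_i$ is the density of $\Nor(0,1+\sigma_i^2)$ and $\int\min(f_0,f_1)\ge1-\lambda/2$.
\end{lemma}
\begin{proof}
Let $u$ be the average of the first $N$ responses, let $w=y_n/\sqrt m$, and let $\xi$ collect the remaining coordinates of $y$ in an orthonormal eigenbasis of $A$. These are independent. Both $u$ and $w$ have mean $\theta$. Their variances are $1/(N\varepsilon_i)$ and $1/m$, which become $\sigma_i^2$ and $1$ in the new units. With $s=u-w$ we get $\hat\theta_i=w+s/(1+\sigma_i^2)$, and the three formulas follow.

A coordinate of $\xi$ is centered and has precision $1-(1-\varepsilon_i)\mu$ for some $\mu\in[-\frac23,\frac12]$. The logarithm of this precision is $1$-Lipschitz in $\varepsilon_i\in[0,1]$. By Lemma~\ref{lem:aff}, $1-\alpha^2\le n(\varepsilon_0-\varepsilon_1)^2/8=\lambda^2/8$, which gives the last claim.
\end{proof}

\begin{lemma}[Lower Bounds]\label{lem:lower}
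As $K\to\infty$, uniformly in $n\ge50$, we have $\Pi(n,\rho)\ge(2c_*-o(1))\log K$. For each $K_0$ there is $\kappa>0$ such that $\Pi(n,\rho)\ge1+\kappa K^2$ whenever $K\le K_0$.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:two}, Lemma~\ref{lem:hard} and the properties of $H$, any achievable ratio $\Lambda$ satisfies
\begin{equation}\label{eq:master}
(1+\lambda)(\Lambda-1)\ge\Big(1-\frac\lambda2\Big)\Big(\frac1{1+\sigma_0^2}-\frac1{1+\sigma_1^2}\Big)^2\int s^2H\Big(\frac{\lambda\varphi_0(s)}{V_0},\frac{\varphi_1(s)}{V_1}\Big)ds .
\end{equation}
For the second claim take $\lambda=1$ and $\sigma_1^2=1+K$, so that $\sigma_0=1$. The squared factor is $K^2/(4+2K)^2$. The integral is at least $\frac12\int s^2\min(\varphi_0,\varphi_1)$, which is bounded below in terms of $K_0$.

For the first claim fix $\eta\in(0,1)$, and let $s_*$ attain the maximum in~\eqref{eq:cstar}. Take
\[
\lambda=1/\log K,\qquad T^2=2(1-\eta)\log K,\qquad 1+\sigma_1^2=T^2/s_*^2 .
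\]
Then $\sigma_0\to0$ and $\sigma_1\to\infty$, so the factors in front of the integral tend to $1$. Uniformly over $|s|\le T$,
\[
\frac{\lambda\varphi_0(s)}{V_0}\ge\lambda\cdot\frac{e^{-T^2/2}}{\sqrt{4\pi}}\cdot\frac{\lambda K}{\sigma_1^2}=\frac{\lambda^2K^\eta}{\sqrt{4\pi}\,\sigma_1^2}\to\infty .
\]
Since $V_1\le1$ and $\varphi_1\le1$, the value of $H$ on this range is at least $(1-o(1))\varphi_1(s)$. Finally $\int_{|s|\le T}s^2\varphi_1(s)\,ds=c_*T^2$. Hence $\Lambda\ge(1-o(1))\,2c_*(1-\eta)\log K$, and $\eta$ was arbitrary.
\end{proof}

\begin{remark}[Bounded Coefficients]
Suppose $\rho\le n^{1-\gamma}$ for a fixed $\gamma>0$. Then the first bound also holds when $\theta$ is restricted to a fixed interval $(-\Theta,\Theta)$, as in~\cite{DDP}. To see this, use~\eqref{eq:finite} in the original units with $k=n^{-\gamma/4}$. We may assume $|\hat\theta|\le\Theta$, so only $|a|\le2\Theta$ occurs. Under both hypotheses $e$ has variance at most $\rho/N$, and $1/V_i\le2n$. Replacing $F_k$ by $F$ therefore changes the integral by at most $2n\sum_i\E_i[(2\Theta+|e|)^2\ind\{|e|>k\}]=o(1)$.
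\end{remark}

\subsection{Estimating $\beta$ and Plugging It In}\label{sec:plug}

From here until the end of Section~\ref{sec:conf}, upper bounds refer to an arbitrary admissible pair.

\begin{lemma}[Pilot Estimate]\label{lem:pilot}
Let $c_0=c^2/384$. There is an estimator $\hat\beta\in[-1,1]$, depending only on $r$, such that $\Pr[|\hat\beta-\beta|\ge x]\le2e^{-c_0nx^2}$ for all $x>0$ and $|\beta|<1$.
\end{lemma}
\begin{proof}
By symmetry we may assume that the squares of the negative eigenvalues of $A$ sum to at least $d+cn/2$. Let $\gamma=\sqrt c/2$. Eigenvalues in $(-\gamma,0)$ contribute at most $cn/4$, so at least $d+cn/4$ eigenvalues are at most $-\gamma$. The span of their eigenvectors meets $\ker X^\top$ in a subspace of dimension $k\ge cn/4$. Let the columns of $U$ be a basis of this subspace, and put
\[
f(b)=\tfrac1k\,y^\top U(U^\top\Sigma_bU)^{-1}U^\top y .
\]
Then $kf(\beta)\sim\chi^2_k$. For $\mu\in[-1,-\gamma]$, the derivative in $b$ of $-\log(1+b\mu)$ is at least $\gamma/2$. So for $b<b'$ we have $U^\top\Sigma_{b'}U\succeq e^{\gamma(b'-b)/2}U^\top\Sigma_bU$, and hence $f(b)\ge e^{\gamma(b'-b)/2}f(b')$.

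Let $\hat\beta=\sup\{b\in(-1,1):f(b)\ge1\}$, with $\sup\emptyset=-1$. The last inequality gives $|\hat\beta-\beta|\le\frac2\gamma|\log f(\beta)|$. For $0<t\le1$, Chernoff's bound gives
\[
\Pr[\pm\log f(\beta)\ge t]\le e^{-k(e^{\pm t}-1\mp t)/2}\le e^{-kt^2/6}.
\]
Only $x\le2$ matters, so we may take $t=\gamma x/2$.
\end{proof}

Mean squared error adds over coordinates. For the rest of this section we therefore fix one coordinate $\psi=e_j^\top\theta$, and write $\hat\psi_b=e_j^\top\hat\theta_b$ and $v_b=e_j^\top W_be_j$.

\begin{lemma}[Plug-in Estimate]\label{lem:plug}
Let $|\beta|\le B$, and let $\tilde\beta$ be the point of $[-B,B]$ nearest to $\hat\beta$. Then
\[
\|\hat\psi_{\tilde\beta}-\hat\psi_\beta\|_{L^4}\le CK(1+K)\sqrt{v_\beta},\qquad \E(\hat\psi_{\tilde\beta}-\psi)^2\le\big(1+CK^2(1+K)^2\big)v_\beta .
\]
\end{lemma}
\begin{proof}
Fix $|b|\le B$. Let $P=I+bA$, and let $Q$ be the orthogonal projection onto the range of $P^{1/2}X$. Differentiating in $b$,
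\[
\hat\psi_b'=e_j^\top W_bX^\top A(y-X\hat\theta_b)=\big[e_j^\top W_bX^\top P^{1/2}\big]\,\big[P^{-1/2}AP^{-1/2}\big]\,(I-Q)\,\big[P^{1/2}(y-X\theta)\big].
\]
The first bracket has norm $\sqrt{v_b}$ and the second has norm at most $\rho$. By~\eqref{eq:lip}, the third has covariance at most $(1+\rho|b-\beta|)I$, and $v_b\le(1+\rho|b-\beta|)v_\beta$. So $\hat\psi'_b$ is a centered Gaussian with standard deviation at most $\rho(1+\rho|b-\beta|)\sqrt{v_\beta}$. By the inequalities of Minkowski and H\"older,
\[
\|\hat\psi_{\tilde\beta}-\hat\psi_\beta\|_{L^4}\le\int_{-B}^B\|\hat\psi_b'\|_{L^8}\Pr\big[|\hat\beta-\beta|\ge|b-\beta|\big]^{1/8}db\le C\sqrt{v_\beta}\int_0^\infty\rho(1+\rho x)e^{-c_0nx^2/8}dx .
\]
This gives the first claim. The second follows because $\hat\psi_{\tilde\beta}-\hat\psi_\beta$ is a function of $r$, and so is independent of $\hat\psi_\beta$.
\end{proof}

\subsection{An Averaged Lepski Estimator}\label{sec:lepski}

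\begin{lemma}\label{lem:lepski}
For each $\eta\in(0,\frac12]$ there is $L_0$ such that the following holds for $L\ge L_0$. Let $\Gamma_t$, $t\in[t_-,t_+]$, be a continuous increasing family of positive definite matrices with $\Gamma_{t_+}\preceq e^L\Gamma_{t_-}$. Let $v(t)=e_j^\top W_{\Gamma_t}e_j$. There is an estimator $\tilde\psi$ such that, for every $t$ and every Gaussian $y$ with mean $X\theta$ and covariance at most $\Gamma_t$,
\[
\E(\tilde\psi-\psi)^2\le(2c_*+C\eta)\,L\,v(t).
\]
It is a data-dependent convex combination of at most $L/\eta+2$ fixed GLS estimators from the family.
\end{lemma}
\begin{proof}
\emph{The estimator.} For $k\ge0$ let $\nu_k=e^{k\eta}v(t_-)$ and $t_k=\max\{t:v(t)\le\nu_k\}$. Let $E_k$ be the GLS estimate of $\psi$ based on $\Gamma_{t_k}$. With $J=\lceil L/\eta\rceil$, we have $E_k=E_J$ for $k\ge J$. Set
\[
T^2=2(1+\eta)L,\qquad M_1=\lceil(2/\eta)\log(1/\eta)\rceil,\qquad M_2=\lceil M_1/\eta\rceil .
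\]
Let $\hat k\in\{0,\dots,J\}$ be the least index such that $|E_k-E_l|\le T\sqrt{\nu_l}$ for all $\hat k\le k<l\le J$. Let $\tilde\psi$ be the average of $E_{\hat k},\dots,E_{\hat k+M_2-1}$.

Let $k^*\le J$ be the least index with $v(t)\le\nu_{k^*}$, and write $\nu=\nu_{k^*}$. Then $t\le t_{k^*}$ and $\nu\le e^\eta v(t)$. For $k^*\le k<l$ we have
\begin{equation}\label{eq:var}
\mathrm{Var}(E_k)\le\nu_k,\qquad\mathrm{Var}(E_k-E_l)\le\nu_l .
\end{equation}
Indeed, it suffices to check this for covariance $\Gamma_{t_k}$. There $E_k$ and $E_l-E_k$ are independent, and their sum has variance at most $v(t_l)\le\nu_l$.

\emph{The event $\hat k\le k^*$.} Let $S=\max_{k^*\le k<k^*+M_2}|E_k-\psi|$, so that $\E S^2\le M_2e^{M_2\eta}\nu$. Let $Y=E_{k^*-M_1}-E_{k^*}$, with $Y=0$ if $k^*<M_1$. An index $k$ in the average is of one of three kinds.
\begin{itemize}
\item If $k\ge k^*$, then $|E_k-\psi|\le S$.
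\item If $k^*-M_1<k<k^*$, then $|E_k-\psi|\le S+T\sqrt\nu$. These indices have total weight at most $\eta$.
\item If $k\le k^*-M_1$, the definition of $\hat k$ gives $|Y|\le T\sqrt\nu$ and $|E_k-E_{k^*-M_1}|\le\eta T\sqrt\nu$.
\end{itemize}
Therefore
\[
|\tilde\psi-\psi|\le S+|Y|\,\ind\{|Y|\le T\sqrt\nu\}+2\eta T\sqrt\nu .
\]
The variable $Y$ is a single centered Gaussian. Whatever its variance, \eqref{eq:cstar} gives $\E[Y^2\ind\{|Y|\le T\sqrt\nu\}]\le c_*T^2\nu$. So this event contributes at most
\[
\Big(\sqrt{M_2e^{M_2\eta}}+(\sqrt{c_*}+2\eta)T\Big)^2e^\eta v(t),
\]
which is at most $(2c_*+C\eta)Lv(t)$ for large $L$.

\emph{The event $\hat k>k^*$.} Some pair $k^*\le k<l\le J$ fails its test. By~\eqref{eq:var} this has probability at most $J^2e^{-T^2/2}$. For any event $\mathcal E$ of at most this probability and $T\ge1$,
\[
\E[G^2\ind_{\mathcal E}]\le T^2\Pr[\mathcal E]+\E[G^2\ind\{|G|>T\}]\le(J^2+2)T^2e^{-T^2/2}.
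\]
The error is at most $\max_{k^*\le k\le J}|E_k-\psi|$, and each of these variables has variance at most $\nu_J\le e^{L+\eta}v(t)$. So this event contributes at most $(J+1)(J^2+2)T^2e^{\eta-\eta L}v(t)$, which is at most $\eta Lv(t)$ for large $L$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Lemma~\ref{lem:lower} gives all the lower bounds, and Lemma~\ref{lem:plug} gives the upper bound for bounded $K$. Assume now that $K$ is large, and set
\[
h=8\sqrt{\frac{\log K}{c_0n}},\qquad L=\log(4h\rho)=(1+o(1))\log K .
\]
Then $2/h\le\sqrt n\le\rho$. The assumption $\rho\le e^{c_1n}$ ensures $h\le1/4$, and in part (b) we have $h\to0$.

For $b\in[1-2h,B]$ let $\Gamma_b=(1+b)\Sigma_b/(2-2h)$. This family is increasing by~\eqref{eq:mono}. Comparing eigenvalues gives $\Sigma_b\preceq\Gamma_b\preceq\Sigma_b/(1-h)$ and $\Gamma_B\preceq e^L\Gamma_{1-2h}$. Let $\tilde\psi_+$ be the estimator of Lemma~\ref{lem:lepski} for this family, and let $\tilde\psi_-$ be its counterpart for $(-A,-\beta)$. We output $\hat\psi_{\hat\beta}$ if $|\hat\beta|\le1-h$, and $\tilde\psi_\pm$ if $\pm\hat\beta>1-h$. Write $\Delta=|\hat\beta-\beta|$, and note that $\Pr[\Delta>h/2]\le2K^{-16}$. We split the risk over the following events.
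\begin{enumerate}
\item $|\hat\beta|\le1-h$ and $\Delta\le h/2$. This event is empty unless $|\beta|\le1-h/2$. Lemma~\ref{lem:plug}, with $2/h\le\sqrt n$ in place of $\rho$, bounds its contribution by $Cv_\beta$.
\item $|\hat\beta|\le1-h$ and $\Delta>h/2$. By Lemma~\ref{lem:plug} and Cauchy--Schwarz, the contribution is at most $CK^4\cdot K^{-8}v_\beta$.
\item $\hat\beta>1-h$ and $\Delta\le h/2$. This event is empty unless $\beta\ge1-2h$. By Lemma~\ref{lem:lepski} it contributes at most $(2c_*+C\eta)Lv_\beta/(1-h)$.
\item $\hat\beta>1-h$ and $\Delta>h/2$. Here $\Delta\ge x:=\max(h/2,1-h-\beta)$, and $c_0nx^2\ge16\log K$. Every $b\in[1-2h,B]$ has $|b-\beta|\le4x$. Applying~\eqref{eq:lip} twice, $\hat\psi_b$ has variance at most $(1+4\rho x)^2v_\beta$. By Cauchy--Schwarz the contribution is at most
\[
C(L/\eta+2)(1+4K\sqrt n\,x)^2e^{-c_0nx^2/2}v_\beta\le C(L/\eta)K^{-2}v_\beta .
\]
\end{enumerate}
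The events with $\hat\beta<-(1-h)$ are symmetric. For a given $\beta$, at most one of event 3 and its mirror image is nonempty. So once $K$ is large in terms of $\eta$ and $c$, the risk is at most
\[
\Big(\frac{2c_*+C\eta}{1-h}\,L+C\Big)v_\beta .
\]
Taking $\eta=1/2$ proves (a). Letting $K\to\infty$ and then $\eta\to0$ proves (b).
\end{proof}

\section{The Price at a Prescribed Confidence}\label{sec:conf}

\subsection{Our Result}

\begin{theorem}[Price at Confidence $1-\delta$]\label{thm:conf}
Let $n\ge50$, $\delta\le1/10$ and $\ell=\log(1/\delta)$.
\begin{enumerate}
\item[(a)] If $n\ge C\ell$, then for every $\rho\in[2,\infty]$, $\displaystyle\ \Pi_\delta(n,\rho)\le2+C\Big(\frac{\log\ell}\ell+\sqrt{\frac\ell n}\Big)$.
\item[(b)] If $\rho\ge8\ell^3\sqrt n$, then $\displaystyle\ \Pi_\delta(n,\rho)\ge2-C\,\frac{\log\ell}\ell$.
\end{enumerate}
\end{theorem}

Part (a) rests on a statement about ordered covariances that does not involve a network. For instance, it also covers a random effect of unknown variance, $\Gamma_t=\Gamma_0+tZZ^\top$.

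\begin{theorem}[Ordered Covariances]\label{thm:ordered}
Let $\eta\in(0,1]$, $\delta\in(0,1)$ and $d<n$. Let $\Gamma_t$ be a continuous increasing family of positive definite matrices, indexed by an interval that contains its left endpoint. Set
\[
M=\Big\lceil\frac{96}{\eta^2}\log\frac{400}{\eta^2\delta}\Big\rceil,\qquad\delta'=\frac{\delta}{4M+2}.
\]
There is an estimator such that, for all $\theta$, all $t$ and all $\omega\in[1,e^{\eta/2}]$, if $y\sim\Nor(X\theta,\omega\Gamma_t)$ then
\[
\Pr\big[\|\hat\theta-\theta\|_2>2e^{\eta/2}\,q(W_{\omega\Gamma_t},\delta')\big]\le\delta .
\]
\end{theorem}

The bound depends neither on the dimensions nor on the range of the family. In the next three subsections we write $\hat\theta_t=\hat\theta_{\Gamma_t}$, $W_t=W_{\Gamma_t}$ and $S_t=R^\top\Gamma_tR$, so that $r\sim\Nor(0,\omega S_t)$.

\subsection{Inefficiency Is Visible in the Residual}

\begin{lemma}\label{lem:visible}
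Let $u\le t$ and $S_t\preceq\mu S_u$. If $y$ has covariance $\Gamma_t$, then $\mathrm{Cov}(\hat\theta_u)\preceq\mu W_t$.
\end{lemma}
\begin{proof}
Fix a linear functional of $\theta$, and let $a^\top y$ and $b^\top y$ be its GLS estimates based on $\Gamma_u$ and $\Gamma_t$. Then $w=a-b\in\ker X^\top$, and Lemma~\ref{lem:gls} gives $a^\top\Gamma_uw=b^\top\Gamma_tw=0$. Put $x=w^\top\Gamma_tw$. Then
\[
a^\top(\Gamma_t-\Gamma_u)w=x,\qquad a^\top\Gamma_ta=b^\top\Gamma_tb+x,\qquad w^\top\Gamma_uw\ge x/\mu .
\]
Cauchy--Schwarz for the positive semidefinite form $\Gamma_t-\Gamma_u$ gives $x^2\le a^\top\Gamma_ta\cdot(1-1/\mu)x$. Hence $x\le(1-1/\mu)a^\top\Gamma_ta$, which is the same as $a^\top\Gamma_ta\le\mu\,b^\top\Gamma_tb$.
\end{proof}

Let $t_0$ be the left endpoint. Let $t_{k+1}$ be the least $t>t_k$ with $\lambda_{\max}(S_{t_k}^{-1}S_t)=e^\eta$, if there is one. \emph{Cell} $k$ is $[t_k,t_{k+1})$, or the whole rest of the interval if $t_{k+1}$ does not exist. By continuity the $t_k$ have no limit point in the interval, so the cells cover it. For $t$ in cell $k$ we have $S_t\preceq e^\eta S_{t_k}$.

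\subsection{Locating the Cell}

\begin{lemma}[Inflations Accumulate]\label{lem:det}
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S_{t_k}^{-1}S_{t_{k+p}}$. Then $\sum_{i\le\min(p,n-d)}\log\mu_i\ge p\eta$.
\end{lemma}
\begin{proof}
For each $l$, the matrix $S_{t_l}^{-1/2}(S_{t_{l+1}}-S_{t_l})S_{t_l}^{-1/2}$ is positive semidefinite with top eigenvalue $e^\eta-1$. Keeping only its top eigenvector gives $w_l$ with $S_{t_{l+1}}\succeq S_{t_l}+w_lw_l^\top$ and $w_l^\top S_{t_l}^{-1}w_l=e^\eta-1$. Define $U_k=S_{t_k}$ and $U_{l+1}=U_l+w_lw_l^\top$. By induction $U_l\preceq S_{t_l}$, so
\[
\det U_{l+1}/\det U_l=1+w_l^\top U_l^{-1}w_l\ge e^\eta .
\]
Thus the eigenvalues of $U_k^{-1}U_{k+p}$ are at least $1$, at most $p$ of them exceed $1$, and their product is at least $e^{p\eta}$. Since $U_{k+p}\preceq S_{t_{k+p}}$, Weyl's inequalities show that the $\mu_i$ dominate them term by term.
\end{proof}

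\begin{lemma}\label{lem:locate}
Let $k^*$ be the cell of the true $t$. There is an estimator $\hat k$ with $\Pr[|\hat k-k^*|>M]\le\delta/2$.
\end{lemma}
\begin{proof}
Consider cells $j<k$ with $p=k-j-1\ge M$. In cell $j$ the covariance of $r$ is at most $e^{\eta/2}S_{t_{j+1}}$, and in cell $k$ it is at least $S_{t_k}$. Choose coordinates in which these two matrices are $I$ and $\mathrm{diag}(\nu_1\ge\nu_2\ge\cdots)$. Keep the coordinates $i\le p$ with $\nu_i>1$. By Lemma~\ref{lem:det} they satisfy $\sum\log\nu_i\ge p\eta/2$. The function $\log\cosh x$ is convex, and is at least $x^2/3$ on $[0,1]$. So the affinity of the two Gaussians on the kept coordinates is at most
\[
\cosh(\eta/4)^{-p/2}\le e^{-p\eta^2/96}.
\]
Their likelihood ratio test chooses cell $j$ on a centered ellipsoid. By Lemmas~\ref{lem:anderson} and~\ref{lem:aff}, it errs with probability at most $e^{-p\eta^2/96}$ throughout both cells.

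Run all these tests. Let $\hat k$ be the first cell that loses none of them, or $0$ if there is no such cell. The true cell loses some test with probability at most
\[
2\sum_{p\ge M}e^{-p\eta^2/96}\le200\,\eta^{-2}e^{-M\eta^2/96}\le\delta/2 .
\]
Otherwise it loses no test and beats every cell at distance more than $M$, so $|\hat k-k^*|\le M$.
\end{proof}

\subsection{Intersecting the Remaining Candidates}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Let $\tau_k=e^{\eta/2}q(W_{t_k},\delta')$. Go through the cells with $|k-\hat k|\le M$ in decreasing order. Start from $\mathcal K_{k+1}=\R^d$ at the largest such $k$, and set
\[
\mathcal K_k=\Big\{x\in\mathcal K_{k+1}:\ \|x-\hat\theta_{t_k}\|_2\le\max\big(\tau_k,\ \mathrm{dist}(\hat\theta_{t_k},\mathcal K_{k+1})\big)\Big\}.
\]
These sets are nested, nonempty, compact and convex. Let $\hat\theta$ be the point of least norm in the last one.

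Put $\tau=e^{\eta/2}q(\omega W_t,\delta')$. By Lemma~\ref{lem:anderson}, $\tau_{k^*}\le\tau$. For $k>k^*$ we have $\omega\Gamma_t\preceq e^\eta\Gamma_{t_k}$, so $\mathrm{Cov}(\hat\theta_{t_k})\preceq e^\eta W_{t_k}$. For $k=k^*$, Lemma~\ref{lem:visible} gives $\mathrm{Cov}(\hat\theta_{t_{k^*}})\preceq e^\eta\omega W_t$. By Lemmas~\ref{lem:anderson} and~\ref{lem:locate}, outside an event of probability $\delta/2+(2M+1)\delta'=\delta$,
\[
|\hat k-k^*|\le M,\qquad\|\hat\theta_{t_{k^*}}-\theta\|_2\le\tau,\qquad\|\hat\theta_{t_k}-\theta\|_2\le\tau_k\ \text{ for }k^*<k\le k^*+2M .
\]
In that case $\theta\in\mathcal K_{k^*+1}$, so the radius used at step $k^*$ is at most $\tau$. Both $\hat\theta$ and $\theta$ are then within $\tau$ of $\hat\theta_{t_{k^*}}$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}(a)]
Let $\eta=1/\ell+10\sqrt{\log(8/\delta)/(c_0n)}$, which is at most $1$ when $n\ge C\ell$. Let $h=\eta/5$. For integers $l$ put $I_l=[(l-1)h,(l+1)h]\cap(-1,1)$. For $l\ge0$ and $b\in I_l$ write
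\[
\Sigma_b=\omega\Gamma_b,\qquad\Gamma_b=\frac{(1+b)\Sigma_b}{1+(l+1)h},\qquad 1\le\omega\le1+\frac{2h}{1-h}\le e^{\eta/2}.
\]
By~\eqref{eq:mono}, Theorem~\ref{thm:ordered} applies on $I_l$. By symmetry it also applies for $l<0$. We use it with $\delta/4$ in place of $\delta$, on the interval whose index is nearest to $\hat\beta/h$.

By Lemma~\ref{lem:pilot}, $|\hat\beta-\beta|\le h/2$ with probability at least $1-\delta/4$, and then the chosen interval contains $\beta$. At most three intervals contain $\beta$. A union bound over them shows that, with probability at least $1-\delta$, the error is at most $2e^{\eta/2}q_\beta(\delta')$. Since $\eta\ge1/\ell$, we have $\delta/\delta'\le C\ell^3$. The claim follows from~\eqref{eq:quant} and $z_\delta^2\ge c_1\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}(b)]
Let $z=z_\delta$, so that $c_1\ell\le z^2\le2\ell$. By enlarging $C$ we may assume that $z$ is large. The price is increasing in $\rho$, so we may take $\rho=(z^6-1)\sqrt n$. Use Lemma~\ref{lem:hard} with $\lambda=1$ and $\sigma_1=z$. Then $\sigma_0=z^{-2}$, $V_0\le z^{-4}$ and $V_1\le1$.

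Let $x=z-3(\log z)/z$. Suppose an estimator achieves a ratio $\Lambda$ with $\Lambda z\le2x-4/z$; in particular $\Lambda\le2$. Apply Lemma~\ref{lem:two} with $\ell_i(\cdot)=\ind\{|\cdot|>\Lambda z\sqrt{V_i}\}$. Its left side is at most $2\delta$. For $s\in[x,x+1/z]$ we have $g\ge(1-2z^{-2})x\ge x-2/z$. There are two cases for $a$.
\begin{itemize}
\item If $a<g-2/z$, then $|a-g|>\Lambda z\sqrt{V_0}$, so $\E\ell_0(a-g+\zeta_0)\ge1/2$.
\item Otherwise $a/\sqrt{V_1}\ge x-4/z$, so $\E\ell_1(a+\zeta_1)\ge\bar\Phi(\Lambda z-x+4/z)\ge\bar\Phi(x)\ge c_1\varphi(x)/z$.
\end{itemize}
On this range of $s$ we also have $\varphi_0(s)\ge c_1\varphi(x)$ and $\varphi_1(s)\ge c_1/z$. So the infimum in Lemma~\ref{lem:two} is at least $c_1z^{-2}\varphi(x)\min(f_0,f_1)(\xi)$. Integrating over $s$ and $\xi$,
\[
2\delta\ge c_1z^{-3}\varphi(x)\ge c_1\varphi(z)\ge c_1z\,\delta ,
\]
where we used $\varphi(x)\ge c_1z^3\varphi(z)$ and $\delta\le2\varphi(z)/z$. This is false for large $z$. Hence $\Lambda>2-(6\log z+4)/z^2$.
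\end{proof}

\section{Necessity of the Assumptions}

We finish by showing that the condition on $\norm A_F$, an exponential bound on $\rho$, and the restriction to one unknown strength are all needed in Theorem~\ref{thm:mse}. The upper bound in the next theorem is the classical one~\cite{Watson}. What we add is that no estimator, linear or not, improves on it.

\begin{theorem}[The Threshold $\norm A_F^2=2d$]\label{thm:ols}
Let $B<1$. In model~\eqref{eq:model}, OLS always has mean squared error at most $V_\beta/(1-B^2)$. For every $d\le n/2$ there is a pair $(A,X)$ with $\norm A_F^2=2d$, $n^{-1}X^\top X=I$ and $\rho_{DAX}=1$ on which no estimator achieves a ratio below $1/(1-B^2)$.
\end{theorem}
\begin{proof}
We prove the first claim in the Loewner order, so we may assume $X^\top X=I$. Let $S=X^\top AX$. Since $\Sigma_\beta\preceq(I-\beta A)/(1-\beta^2)$, the covariance of OLS is at most $(I-\beta S)/(1-\beta^2)$. Moreover $I-\beta S\preceq(I+\beta S)^{-1}=W_\beta$.

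For the second claim, let $A$ have the unit edges $\{2k-1,2k\}$ for $k\le d$, and let the $k$-th column of $X$ be $\sqrt n\,e_{2k-1}$. The $k$-th coordinate of GLS is $(y_{2k-1}+\beta y_{2k})/\sqrt n$, and $V_\beta=d/n$. The residual consists of the independent variables $y_{2k}\sim\Nor(0,1/(1-\beta^2))$ and the responses of the isolated nodes. Its law is the same for $\beta=B$ and $\beta=-B$. Corollary~\ref{cor:two} with $\lambda=1$ gives
\[
2(\Lambda-1)\ge\frac{\E\norm g_2^2}{2d/n}=\frac{2B^2}{1-B^2}.\qedhere
\]
\end{proof}

\begin{remark}[Necessity of an Exponential Bound on $\rho$]
Take $d=1$ in this example, and put a maximal matching with weights $1/2$ on the other nodes. The pair becomes admissible, while $g$ and $V_\beta$ do not change. The new coordinates have variance ratios in $[1/3,3]$, so by Lemma~\ref{lem:aff} their two laws overlap by at least $e^{-n}/2$. Hence $\Pi(n,\rho)\ge e^{-n}B^2/(2(1-B^2))\ge\rho e^{-n}/16$.
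\end{remark}

\begin{remark}[Two Unknown Strengths]
Take two disjoint copies of the $N$-node graph of Section~\ref{sec:hard}, each with its own unknown strength in $[-B,0]$. Let $n=2N$ and let all covariates equal $1$. Compare $(\beta_0,\beta_1)$ with $(\beta_1,\beta_0)$, for $\lambda=1$. The two block averages have variances in the ratio $1+K$, and their difference $s$ has the same law under both hypotheses. As in Lemma~\ref{lem:hard}, the laws of the other residual coordinates overlap by at least $1/2$. Here $|g|=K|s|/(2+K)$ and $\E g^2/V_i=K^2/(1+K)$, so Corollary~\ref{cor:two} gives $\Lambda\ge1+K^2/(8(1+K))$. With two strengths, the price therefore grows at least linearly in $\rho/\sqrt n$.
\end{remark}

\end{document}
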